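\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Optimal Loss Exponents for Closed Queueing Networks\\ with Travel Times in Heavy Traffic}
\author{Claude}
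\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider admission, dispatch and finite-menu pricing control of $n$ cars that move among finitely many stations. Travel times have densities with an exponential moment, and the static planning program has a unique solution, which uses the whole fleet and connects all stations. We show that the growth exponent of the optimal loss, relative to that program, is determined by one matrix of Laplace transforms. If the matrix is not minimum phase, the loss has order $\sqrt n$. Otherwise an explicit integral gives the loss up to logarithmic corrections. For phase-type travel times the possible exponents are $0,\frac13,\frac25,\frac37,\dots$ and $\frac12$, and each occurs with exponential travel times.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how much reward a closed network with travel times must lose to randomness when it is controlled optimally. The starting point is the ride-hailing model of Alwan and Ata \cite{AA}. There, $n$ cars wait for customers at single-server stations and carry them through infinite-server stations. Demand is proportional to $n$, and almost every car is busy. Alwan and Ata prove a diffusion limit on the scale $\sqrt n$ and offer it as a basis for dynamic control. They note that, with several infinite-server stations, the control problem no longer reduces to one dimension.

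We give the manager finitely many actions for each request: she may decline it, choose the station that supplies the car, or choose a price from a menu. Let $\Delta_n$ be the gap between the fluid upper bound and the best long-run average reward. A static policy gives $\Delta_n=O(\sqrt n)$. When resources do not move, a nondegenerate fluid program is known to allow a logarithmic or polylogarithmic loss \cite{XGK,BMZ}. One might expect the same here. One might also expect only mean travel times to matter, as they do under static policies.

Both expectations are false, and we determine what holds instead. We assume that travel times have densities with an exponential moment, and that the fluid program has a unique solution, which uses the whole fleet and connects all stations. Some adjustments of that solution have zero reduced cost. Their effect on the idle cars is described by a matrix $P(s)$, built from the Laplace transforms of the travel times. Our results are as follows.
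\begin{itemize}
\item If the program is degenerate, or if $\det P$ has a zero in the open right half-plane or a delay factor, then $\Delta_n=\Theta(\sqrt n)$.
\item In all other cases an integral of the smallest singular value of $P$ bounds $\Delta_n$ from both sides. The bounds differ by logarithmic corrections and determine the growth exponent.
\item For phase-type travel times the exponent is $\frac12$ or $(m-1)/(2m-1)$, where the integer $m\ge1$ is read off from the poles of $P^{-1}$. All these values occur with exponential travel times.
\end{itemize}
The lower bounds hold even if the manager learns the destination and duration of each trip when it begins. The upper bounds use only the history of the idle-car counts.

The obstruction can be created by the network itself, even when the Laplace transform of every travel time is free of zeros and delays. In Example~\ref{ex:pickup}, a two-station network with a nondegenerate program loses $\Theta(\log n)$ when travel times are exponential. It loses $\Theta(\sqrt n)$ when they are Erlang with the same means and enough phases. Thus more predictable travel can make the optimal loss much larger.

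\subsection{Literature Review}

Alwan, Ata and Zhou \cite{AAZ} formally derive, and then solve, a Brownian control problem for pricing and dispatch with one travel node. Their revenue function is smooth and is maximized without a fleet constraint, so their regime differs from ours. Braverman et al.\ \cite{BDLY} prove fluid-scale optimality of static empty-car routing. Guarantees for static policies with travel times are due to Banerjee, Freund and Lykouris \cite{BFL} and Benjaafar and Shen \cite{BS}. Elmachtoub and Shi \cite{ES} recently found the tight worst-case guarantee for static pricing. For a fixed network, the best of these guarantees allow a relative loss of order $n^{-1/2}$. Kanoria and Qian \cite{KQ} obtain a relative loss of order $1/n$ when cars move instantaneously.

For resources that do not move, Xie, Gurvich and K\"u\c{c}\"ukyavuz \cite{XGK} prove logarithmic loss under nondegeneracy. Balseiro, Ma and Zhang \cite{BMZ} obtain a range of exponents for stock-dependent pricing. Their exponents come from the curvature of the reward function, whereas ours arise with linear rewards. Closest in spirit is the single-item inventory model of Stolyar and Wang \cite{SW}. They show that exponential lead times allow costs below the square-root scale, and that lead times bounded away from zero do not. We know of no earlier determination of the loss exponent for closed networks with general travel-time densities.

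The analytic ideas come from linear control. That right half-plane zeros limit the accuracy of a regulator is classical; see Kwakernaak and Sivan \cite{KS} and Qiu and Davison \cite{QD}. Our policy filters the observed noise through a spectral factor, as in Wiener--Hopf design \cite{YJB}, and Lemmas~\ref{lem:filter} and~\ref{lem:converse} are estimates in that tradition. The task here is to show that such linear estimates govern all policies of a discrete network with state constraints, in which the loss controls only the first moment of the queues.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the heavy traffic assumption and the theorems. Section~\ref{sec:aux} collects four lemmas, which Section~\ref{sec:proofs} uses to prove the theorems. The appendices prove the lemmas and verify the examples.

\medskip\noindent\textbf{Notation and Technical Preliminaries.}
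Let $[J]=\{1,\dots,J\}$, let $e_j$ be the $j$th unit vector, let $\one=\sum_je_j$, and let $\Pi=\one\one^\top/J$. The Euclidean and Frobenius norms are written $|\cdot|$, and $x\cdot y=\sum_jx_jy_j$, also for complex vectors. We write $\|\cdot\|_p$ for $L^p$ norms, $*$ for convolution and $\hat f$ for the Laplace transform. Constants $c,C>0$ depend only on the network data and may change from line to line. Throughout, $n$ is sufficiently large.

Let $\C_+=\{\re s>0\}$. The Hardy space $\HH$ consists of the Laplace transforms of functions in $L^2[0,\infty)$, with $\|\hat f\|^2=\frac1{2\pi}\int|\hat f(i\omega)|^2d\omega=\|f\|_2^2$. Let $\nu(d\omega)=d\omega/(\pi(1+\omega^2))$, regarded as a measure on the imaginary axis. We use the following standard facts \cite[Chapter II]{Garnett}.
\begin{enumerate}
\item[(H1)] If $f/(s+1)\in\HH$, then $\int f\,d\nu=f(1)$. If $f\not\equiv0$ is a polynomial in such functions, then $\log|f|$ is $\nu$-integrable and $\int\log|f|\,d\nu\ge\log|f(1)|$. A bounded analytic $f$ is called \emph{outer} if equality holds.
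\item[(H2)] Suppose $f$ is bounded, analytic and free of zeros on $\C_+$, and extends analytically across the imaginary axis. Then $f=e^{-t_0s}f_0$, with $t_0\ge0$ and $f_0$ outer.
\item[(H3)] Suppose $0\le w\le1$ is even and $\log w$ is $\nu$-integrable. Then there is an outer $F$, positive on $(0,\infty)$, with $|F(i\omega)|=w(\omega)$ a.e. The function $\log|F|$ is the Poisson integral of $\log w$.
\item[(H4)] Let $f$ be bounded and outer. Then $f\HH$ is dense in $\HH$ (Beurling). If $h$ is bounded and analytic and $h/f$ has square-integrable boundary values, then $h/f\in\HH$ (Smirnov).
\end{enumerate}

\section{Queueing Network Model}\label{sec:model}

\subsection{Model Primitives}

There are $n$ cars and $J$ stations. Let $Q_j(t)$ be the number of cars idle at station $j$ at time $t$. Initially all cars are idle, in arbitrary positions. Requests of finitely many types $i$ arrive in independent Poisson processes with rates $n\lambda_i>0$.

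Type $i$ has a finite set $\cA_i$ of actions, and $\cA$ is the disjoint union of these sets. Each $\cA_i$ contains a null action $\emptyset_i$, which declines the request and earns nothing. Any other action $a$ needs an idle car at a station $o(a)$ and earns expected reward $r_a\in\R$. With probability $p_a\in(0,1]$ it sends that car on a trip. The probability of a trip that ends at station $j$, with duration $S\in dt$, is $g_{ja}(t)\,dt$. Thus $\sum_j\int g_{ja}=p_a$.

\begin{assumption}[Travel Times]\label{as:travel}
There is a $\delta>0$ such that $\int_0^\infty e^{\delta t}g_{ja}(t)\,dt<\infty$ for all $j$ and $a$.
\end{assumption}

Actions with different origins model dispatch, and their durations may include pickup times. Actions with different $p_a$ model prices. Types with $r_a\le0$ model Poisson opportunities to move an empty car. The two-level routing of \cite{AA} is the case in which $g_{ja}$ is a mixture of exponential densities, one for each infinite-server station.

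Formally, each request carries an independent outcome for each of its actions. An outcome is either ``no trip'' or a pair $(j,S)$. The manager chooses an action, possibly at random, before seeing these outcomes. The $\sigma$-field $\mathcal F_t$ contains all requests up to time $t$, with their outcomes and randomizations.

\subsection{State Dynamics}

Let $\cX=\{x\in\R_+^{\cA}:\sum_{a\in\cA_i}x_a=\lambda_i\text{ for all }i\}$. A \emph{policy} is a predictable $\cX$-valued process $x(t)$ such that $x_a(t)=0$ whenever $a$ is not null and $Q_{o(a)}(t-)=0$. A request of type $i$ at time $t$ receives action $a$ with probability $x_a(t)/\lambda_i$.

Define a $J\times\cA$ matrix of measures on $[0,\infty)$, with zero columns for the null actions, by
\[
R_{ja}(dt)=p_a\ind{o(a)=j}\,\delta_0(dt)-g_{ja}(t)\,dt,
\]
and let $H(t)=R([0,t])$. Then $\bar G_a(t):=\sum_jH_{ja}(t)$ is the probability that $a$ starts a trip longer than $t$. Put $\tau_a=\int_0^\infty\bar G_a(t)\,dt$.

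Let $f(v,a,j,S)$ be a deterministic function of the starting time, action, destination and duration of a trip, and set $f=0$ when there is no trip. Write $\E_a$ for the mean over the outcome of action $a$. Define the compensated sum
\[
\cN(f)=\sum_{\text{trips}}f-n\int_0^\infty\sum_ax_a(v)\,\E_af(v)\,dv,
\]
as a limit in mean square when necessary. This is a martingale integral, and
\begin{equation}\label{eq:cov}
\E[\cN(f)\cN(f')]=n\int_0^\infty\sum_a\E[x_a(v)]\,\E_a[f(v)f'(v)]\,dv.
\end{equation}
Let $\xi(t)$ be $\cN(f)$ for $f=e_j\ind{v+S\le t}-e_{o(a)}\ind{v\le t}$. Then
\begin{equation}\label{eq:Q}
Q(t)=Q(0)-n\int_0^tH(t-v)x(v)\,dv+\xi(t).
\end{equation}

Because cars are conserved, $\one^\top\hat R(0)=0$. To remove this trivial zero, set
\[
B(dt)=R(dt)+J^{-1}\one\bar G(t)^\top dt,\qquad \zeta(t)=\xi(t)+\Pi\int_0^t\xi(v)\,dv.
\]
The measure $B$ is finite, $\hat B(s)=(I+\Pi/s)\hat R(s)$, and $\hat B(0)=\hat R(0)+J^{-1}\one\tau^\top$. Equation \eqref{eq:Q} becomes
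\begin{equation}\label{eq:dyn}
dQ+\Pi\,(Q-Q(0))\,dt=-n\,(B*x)\,dt+d\zeta.
\end{equation}
For bounded integrable $\phi:\R\to\C^J$ we have $\int\phi\cdot d\zeta=\cN(f_\phi)$, where
\begin{equation}\label{eq:fphi}
f_\phi(v,a,j,S)=\phi_j(v+S)-\phi_{o(a)}(v)-\frac1J\int_v^{v+S}\one\cdot\phi(t)\,dt.
\end{equation}
Moreover $\E_af_\phi(v)=-(B^\dagger\phi)_a(v)$, where $(B^\dagger\phi)(v)=\int B(dt)^\top\phi(v+t)$.

\section{Heavy Traffic Assumption and Main Results}\label{sec:main}

The static planning program is
\begin{equation}\label{eq:LP}
r^*=\max\{r\cdot x:\ x\in\cX,\ \hat R(0)x=0,\ \tau\cdot x\le1\}.
\end{equation}
The \emph{loss} of a policy is
\[
\Delta=nr^*-\liminf_{T\to\infty}\frac nT\,\E\int_0^Tr\cdot x(t)\,dt,
\]
and $\Delta_n$ is the infimum of the loss over all policies.

\begin{assumption}[Heavy Traffic Assumption]\label{as:HT}
Program \eqref{eq:LP} has a unique solution $x^*$, and $\tau\cdot x^*=1$. The graph on $[J]$ with an arc $o(a)\to j$ whenever $x_a^*\int g_{ja}>0$ is strongly connected.
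\end{assumption}

The equations $\hat R(0)x^*=0$ and $\tau\cdot x^*=1$ are the two critical loading conditions of \cite{AA}. By strict complementarity \cite{GT}, there are $h\in\R^J$, $\gamma>0$ and $\kappa\in\R_+^{\cA}$, with $\kappa_a>0$ exactly when $x_a^*=0$, such that
\begin{equation}\label{eq:dual}
r^*-r\cdot x=\kappa\cdot x+\gamma(1-\tau\cdot x)+h\cdot\hat R(0)x,\qquad x\in\cX.
\end{equation}
The adjustments with zero reduced cost form the space
\[
U=\Big\{u\in\R^{\cA}:\ u_a=0\text{ if }x^*_a=0,\quad\sum_{a\in\cA_i}u_a=0\text{ for all }i\Big\}.
\]
Fix an orthonormal basis of $U$. Define the \emph{transfer matrix} $P$ and the function $\sigma$ by
\[
P(s)=\hat B(s)\big|_U,\qquad \sigma(s)=\min\{|P(s)^\top w|:\ w\in\C^J,\ |w|=1\}.
\]
The matrix $P$ is bounded on $\C_+$ and analytic on $\{\re s>-\delta\}$.

If $P(0)u=0$, then $\hat R(0)u=0$ and $\tau\cdot u=0$. By \eqref{eq:dual}, $x^*+tu$ is then optimal for small $t$, so $u=0$. Hence $P(0)$ is injective and $\dim U\le J$. We call the program \emph{nondegenerate} if $\dim U=J$. We call the network \emph{minimum phase} if, in addition, $\det P$ is outer. By (H2), the latter condition says that $\det P$ has no zero in $\C_+$ and no factor $e^{-t_0s}$ with $t_0>0$.

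For a nondegenerate program, define
\begin{equation}\label{eq:Psi}
\Psi(\ep)=\frac1{2\pi}\int_{-\infty}^\infty\log\Big(1+\frac{\ep^2\omega^2}{\sigma(i\omega)^2}\Big)\frac{d\omega}{\omega^2}.
\end{equation}
This is finite by (H1), because $\sigma\ge c|\det P|$ and $\sigma(0)>0$. Since $\sigma\le C$, we have $\Psi(\ep)\ge c\ep$. The ratio $\Psi(\ep)/\ep^2$ therefore decreases continuously and strictly from $\infty$ to $0$. For $N>0$, let $\ep(N)$ be the unique positive solution of
\[
\Psi(\ep)=N\ep^2.
\]
For large $N$ it satisfies $c/N\le\ep(N)\le C/\sqrt N$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:travel} and \ref{as:HT} hold. Then $\Delta_n\le r^*\sqrt{Jn}$, and the following hold for all large $n$.
\begin{enumerate}
\item[(a)] If the network is not minimum phase, then $\Delta_n\ge c\sqrt n$.
\item[(b)] If the network is minimum phase, then
\[
\frac{c\,n\,\ep(Cn)}{\sqrt{\log n}}-1\ \le\ \Delta_n\ \le\ C\,n\,\ep\Big(\frac{cn}{\log n}\Big).
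\]
\item[(c)] If $x^*_{\emptyset_i}=0$ for some type $i$, then $\Delta_n\ge c\log n$.
\end{enumerate}
\end{theorem}

In case (b), it follows that $\log(1+\Delta_n)/\log n$ has the same upper and lower limits as $\log(n\ep(n))/\log n$. In particular, for real $m\ge1$,
\begin{equation}\label{eq:exponent}
\Psi(\ep)=\ep^{1/m+o(1)}\text{ as }\ep\downarrow0\quad\Longrightarrow\quad 1+\Delta_n=n^{\frac{m-1}{2m-1}+o(1)}.
\end{equation}
If $\inf_{\C_+}\sigma>0$, then $\det P$ and its reciprocal are bounded, so $\det P$ is outer. Also $\Psi(\ep)\le C\ep$, and hence $\Delta_n=O(\log n)$. At the other extreme, the network of \cite{AA}, with irreducible routing and positive rewards, has $U=\{0\}$ and falls under (a).

Suppose now that every $\hat g_{ja}$ is rational, as it is for exponential and phase-type travel times. For a minimum phase network, let $d\ge0$ be the order of the pole of $P^{-1}$ at infinity. Define the \emph{index} $m$ as the maximum of $d+1$ and the orders of the poles of $P^{-1}$ on the imaginary axis. For any other network put $m=\infty$.

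\begin{theorem}\label{thm:rational}
Suppose Assumptions \ref{as:travel} and \ref{as:HT} hold and every $\hat g_{ja}$ is rational.
\begin{enumerate}
\item[(a)] If $m=1$, then $\Delta_n=O(\log n)$. If also $x^*_{\emptyset_i}=0$ for some $i$, then $\Delta_n=\Theta(\log n)$.
\item[(b)] If $2\le m<\infty$, then $c\,n^\alpha\le\Delta_n\le C\,n^\alpha(\log n)^{1-\alpha}$ for large $n$, where $\alpha=\frac{m-1}{2m-1}$.
\item[(c)] If $m=\infty$, then $\Delta_n=\Theta(\sqrt n)$.
\end{enumerate}
Every $m\in\{1,2,\dots,\infty\}$ occurs for a nondegenerate program with exponential travel times.
\end{theorem}

We do not determine the correct power of the logarithm in (b). The next result gives a sufficient condition for logarithmic loss that can be read from $x^*$ alone.

\begin{corollary}\label{cor:marginal}
Suppose Assumptions \ref{as:travel} and \ref{as:HT} hold. Suppose also that for each station $j$ there are a type $i$ and an action $a\in\cA_i$ with $o(a)=j$, $x_a^*>0$ and $x^*_{\emptyset_i}>0$. Then $\Delta_n=O(\log n)$.
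\end{corollary}

In the examples, $j\to k$ denotes an action that surely starts a trip from $j$ to $k$. Each example satisfies Assumption~\ref{as:HT} and is nondegenerate. Appendix~\ref{app:examples} verifies the corollary and the examples.

\begin{example}[A Ring]\label{ex:ring}
Let $J\ge2$, and let all travel times be gamma with mean one and shape $k>0$. Each type has one non-null action. The type $1\to1$ has $\lambda=1$ and reward $1$. For $j<J$, the type $j\to j+1$ has $\lambda=1$ and reward $0$. The type $J\to1$ has $\lambda=1/(2J)$ and reward $2J$. Then $\Delta_n=n^{d/(2d+1)+o(1)}$ with $d=k(J-1)$. Thus every exponent in $(0,\frac12)$ occurs. For exponential times, $m=J$.
\end{example}

\begin{example}[Pickup Times]\label{ex:pickup}
Let $J=2$. The type $1\to1$ has $\lambda=1$, reward $1$ and mean time $1$. The type $2\to1$ has $\lambda=\frac1{10}$, reward $3$ and mean time $1$. A third type has $\lambda=\frac15$ and reward $3$. It is served either locally ($2\to2$, mean time $2$) or from station~1 ($1\to2$, mean time $3$). With exponential times, $m=1$ and $\Delta_n=\Theta(\log n)$. With Erlang times having $k$ phases, $\Delta_n=\Theta(\sqrt n)$ for every sufficiently large fixed $k$.
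\end{example}

\begin{example}[A Toll Road]\label{ex:toll}
Let $J=2$. One type has $\lambda=\frac25$ and reward $4$, with actions $1\to1$ (mean time $3$) and $2\to1$ (mean time $1$). An empty move $1\to2$ has $\lambda=1$, reward $-1$ and mean time $1$. For all densities with these means that satisfy Assumption~\ref{as:travel}, $\det P$ has a positive real zero, so $\Delta_n=\Theta(\sqrt n)$.
\end{example}

\section{Auxiliary Results}\label{sec:aux}

The first lemma bounds the noise. It holds for every predictable $\cX$-valued process $x$, whether or not $x$ keeps $Q$ nonnegative.

\begin{lemma}\label{lem:conc}
Suppose that $|f|\le b_\infty(1+S)$ and $\int|f(v,a,j,S)|^2dv\le b_2^2(1+S)^2$ for all $a,j,S$. Let $\beta=C(b_2\sqrt{n\log n}+b_\infty\log n)$, with $C$ large enough. Then
\[
\Prob(|\cN(f)|>\beta)\le n^{-20},\qquad \E(|\cN(f)|-\beta)^+\le\beta n^{-20},\qquad \E|\cN(f)|^4\le C(nb_2^2+b_\infty^2)^2.
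\]
For $f_\phi$ in \eqref{eq:fphi}, one may take $b_2=2\|\phi\|_2$ and $b_\infty=2\|\phi\|_\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

The second lemma says that randomness in the departures excites every direction at every frequency. For $x\in\cX$, let $\Lambda(x)$ be the $\cA\times J$ matrix with entries $x_a\ind{o(a)=j}$, and with zero rows for the null actions.

\begin{lemma}\label{lem:excite}
For all $x$ in a neighborhood of $x^*$ and all $s\in\C_+$, the matrix $\hat B(s)\Lambda(x)$ has an inverse of norm at most $C$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

The last two lemmas show that $\Psi$ measures how well $P$ can be inverted by a causal filter of limited norm.

\begin{lemma}\label{lem:filter}
Let the network be minimum phase and let $\ep>0$. There is a bounded analytic function $F$, real on $(0,\infty)$, such that $(1-F)/s$ and the entries of $FP^{-1}$ lie in $\HH$, and
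\[
\|(1-F)/s\|^2+J^{-1}\ep^2\|FP^{-1}\|^2\le\Psi(\ep).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

\begin{lemma}\label{lem:converse}
Let the program be nondegenerate, and put $D=\int\log|\det P|\,d\nu-\log|\det P(1)|\ge0$. There is an $\eta_0>0$ with the following property. If $K$ is a $J\times J$ matrix with entries in $\HH$ and $\eta:=\|(I-PK)/(s+1)\|\le\eta_0$, then
\[
\Psi(\ep)+D\le C\,(\eta^2+\ep^2\|K\|^2),\qquad 0\le\ep\le1.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

\section{Main Bounds on the Loss}\label{sec:proofs}

Section~\ref{sec:upper} constructs two policies. Section~\ref{sec:lower} bounds the loss of an arbitrary policy from below and ends with the proofs of the theorems.

\subsection{Upper Bounds}\label{sec:upper}

The first bound is of a known kind \cite{BFL,BS}. We include its short proof.

\begin{proposition}\label{prop:static}
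We have $\Delta_n\le r^*\sqrt{Jn}$.
\end{proposition}
\begin{proof}
Use $x^*$, and decline whenever the chosen station is empty. The result is an irreducible closed product-form network, which is insensitive to the travel-time distributions \cite{BCMP,Barbour}. Since $\hat R(0)x^*=0$ and $\tau\cdot x^*=1$, the stationary probability of $Q=q$ is proportional to $n^{n-k}/(n-k)!$, where $k=\one\cdot q$. The law $\pi$ of $Y=\one\cdot Q$ therefore satisfies
\[
(k+1)\pi(k+1)=(k+J)(1-k/n)\pi(k).
\]
Summing over $k$ gives $\E[Y(Y+J)]=Jn$, so $\E Y\le\sqrt{Jn}$. All stations are nonempty with the same probability, which equals $1-\E Y/n$ by Little's law. The loss is thus $r^*\E Y$.
\end{proof}

\begin{proposition}\label{prop:upper}
If the network is minimum phase, then $\Delta_n\le Cn\,\ep(cn/\log n)$.
\end{proposition}
\begin{proof}
\emph{Step 1: Two kernels.} Let $N=n/(C_0\log n)$, where $C_0\ge1$ is fixed in Step 3. Put $\ep=\ep(N)$ and take $F$ from Lemma~\ref{lem:filter}. Then $\|FP^{-1}\|\le\sqrt{JN}$ and $\|(1-F)/s\|\le\ep\sqrt N$. Define real kernels $K$ and $V$ on $[0,\infty)$ by
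\[
\hat K=\frac N{s+N}FP^{-1},\qquad
\hat V=(sI+\Pi)^{-1}(I-P\hat K)=\Big(I-\frac{\Pi}{s+1}\Big)\Big(\frac1{s+N}+\frac N{s+N}\,\frac{1-F}s\Big).
\]
The function $Ne^{-Nt}$ has $L^1$ norm $1$ and $L^2$ norm $\sqrt{N/2}$. Since $N\ep\ge c$, Young's inequality gives
\begin{equation}\label{eq:norms}
\|K\|_2\le C\sqrt N,\qquad\|K\|_\infty\le CN,\qquad\|V\|_2\le C\ep\sqrt N,\qquad\|V\|_\infty\le C\ep N,
\end{equation}
with $C$ independent of $C_0$.

\emph{Step 2: An auxiliary system.} Let $L=\lceil C_1n\ep\rceil+4$, where $C_1$ is also fixed in Step 3, and let $\rho=1-JL/n$. Then $\rho\ge\frac12$ for large $n$. Let $x^\emptyset\in\cX$ decline every request, and put $x^0=\rho x^*+(1-\rho)x^\emptyset$. There is a $\delta_1>0$, depending only on $x^*$, such that $x^0+u\in\cX$ for all $u\in U$ with $|u|\le\delta_1$. For $u\in U$, let $\tilde u$ be its projection onto this ball.

By flow balance, $(H(t)x^*)_j=\sum_ax_a^*\int_t^\infty g_{ja}\ge0$. The numbers $\ell_j=\int_0^\infty(H(t)x^*)_j\,dt$ sum to $\tau\cdot x^*=1$. We can therefore fix a placement $q$ of the $n$ cars with $q_j\ge L+\lfloor\rho n\ell_j\rfloor$ for all $j$.

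Start from $Q(0)=q$, allow $Q$ to become negative, and use
\[
x(t)=x^0+\tilde u(t),\qquad u(t)=\frac1n\int_{[0,t)}K(t-v)\,d\zeta(v).
\]
By \eqref{eq:dyn}, $u$ is the sum of a causal functional of the path of $Q$ and the term $K*B*(x^0+\tilde u)$. This is a Volterra equation with a bounded kernel and a Lipschitz nonlinearity. It has a unique solution, which is determined by the past of $Q$.

In transforms, $\xi$ is obtained from $d\zeta$ by the factor $(sI+\Pi)^{-1}$, and $\hat H=(sI+\Pi)^{-1}\hat B$. Hence $\xi-nH*u=V*d\zeta$. Equation \eqref{eq:Q} now gives, componentwise,
\begin{equation}\label{eq:Qlower}
Q(t)\ge(L-1)\one+(V*d\zeta)(t)+n\big(H*(u-\tilde u)\big)(t).
\end{equation}

\emph{Step 3: Stations are unlikely to empty.} We apply Lemma~\ref{lem:conc} to each component, using \eqref{eq:norms}. For $K*d\zeta$ we may take $\beta=Cn/\sqrt{C_0}$. Fixing $C_0$ large gives $\E|u(t)-\tilde u(t)|\le Cn^{-20}$ for all $t$. For $V*d\zeta$ we may take $\beta=C_1n\ep$, which fixes $C_1$.

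Let $T=n^2$. Since $H$ is bounded, \eqref{eq:Qlower} and Markov's inequality give $\Prob(\min_jQ_j(t)<2)\le Cn^{-17}$ for $t\le T$. A station can empty only if a request arrives while $\min_jQ_j<2$. The expected number of such requests in $[0,T]$ is at most $Cn^{-14}$.

\emph{Step 4: The policy.} The policy runs in cycles, each starting from $q$. It follows the auxiliary system up to time $T$, except that once a station empties it declines all requests until time $T$. Since $\E u(t)=0$, Step 3 shows that the expected reward in $[0,T]$ is at least $\rho nr^*T-C$.

After time $T$ the policy waits for all trips to end. The expected wait is at most the expected sum of the remaining durations, which is at most $Cn$. It then restores $q$ by moving cars one at a time. A car at station $j$ is offered only the actions with origin $j$, at the rates given by $x^*$, and this is repeated until it reaches its target. By strong connectivity, each car needs expected time at most $C$.

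The whole reset therefore has expected length at most $Cn$ and expected loss at most $Cn^2$. The cycles are independent and identically distributed, and they last at least $T$. By the renewal reward theorem, the loss is at most $JLr^*+C\le Cn\ep$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

Fix a policy with loss $\Delta\le\Delta_n+1$. By Proposition~\ref{prop:static}, $\Delta\le C\sqrt n$. No constant below depends on the policy, so every lower bound on $\Delta$ is also a lower bound on $\Delta_n$.

Choose times $T_k\to\infty$ that attain the lower limit in the definition of $\Delta$. For a process $X$ with $\sup_t\E|X(t)|<\infty$, let $\av X$ be the limit of $T_k^{-1}\int_0^{T_k}\E X(t)\,dt$ along a fixed free ultrafilter. This average is linear and positive, and it satisfies H\"older's inequality. If $\mu$ is a finite signed measure on $\R$ and $\sup_{t,v}\E|W(t,v)|<\infty$, then
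\begin{equation}\label{eq:shift}
\Big\langle\int W(\cdot+v,v)\,\mu(dv)\Big\rangle=\Big\langle\int W(\cdot,v)\,\mu(dv)\Big\rangle.
\end{equation}
Indeed, the two averages over $[0,T]$ differ by at most a multiple of $\int\min(1,|v|/T)\,|\mu|(dv)$, which tends to zero.

For each type $i$, pick $a_i\in\cA_i$ with $x^*_{a_i}>0$. Write $x(t)=x^*+u(t)+y(t)$, where
\[
y(t)=\sum_i\ \sum_{a\in\cA_i:\,x_a^*=0}x_a(t)\,(e_a-e_{a_i}).
\]
Then $u(t)\in U$, $|u(t)|\le C$ and $|y(t)|\le C\,\kappa\cdot x(t)$. Put $\bar x=\av x$ and $\Lambda=\Lambda(\bar x)$.

\begin{lemma}\label{lem:budget}
We have $\av{|Q|}+n\av{|y|}+n|\bar x-x^*|\le C\Delta$. In particular, Lemma~\ref{lem:excite} applies to $\bar x$.
\end{lemma}
\begin{proof}
Take expectations in \eqref{eq:Q}. Dividing by $t=T_k$ gives $\hat R(0)\bar x=0$, because $Q$ is bounded and $H-\hat R(0)$ is integrable. Summing over stations and averaging gives $\av{\one\cdot Q}=n(1-\tau\cdot\bar x)$. By \eqref{eq:dual},
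\[
\Delta=n\,\kappa\cdot\bar x+\gamma\av{\one\cdot Q}.
\]
This bounds the first two terms, and it gives $|\hat B(0)(\bar x-x^*)|\le C\Delta/n$. The bound on the third term follows because $P(0)$ is injective.
\end{proof}

The next result tests \eqref{eq:dyn} against a function that the adjustments in $U$ can hardly affect. For $\phi$ on $[0,\infty)$, let $P^\dagger\phi$ be the orthogonal projection of $B^\dagger\phi$ onto the complex span of $U$, restricted to $[0,\infty)$.

\begin{proposition}\label{prop:test}
Let $\phi:[0,\infty)\to\C^J$ be absolutely continuous, with $\phi,\phi'\in L^1$ and $\|\phi\|_\infty\le\sqrt n\,\|\phi\|_2$. Then
\begin{equation}\label{eq:test}
c\sqrt n\,\|\phi\|_2\le\Delta\,(\|\phi\|_1+\|\phi'\|_1)+n\|P^\dagger\phi\|_1.
\end{equation}
In particular, if $0<\re z\le n/2$, then
\begin{equation}\label{eq:point}
(1+|z|)\,\Delta\ge c\sqrt{n\re z}-n\,\sigma(z).
\end{equation}
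\end{proposition}
\begin{proof}
Write $\int_{(t,\infty)}\phi(v-t)\cdot d\zeta(v)$ as a compensated sum, using \eqref{eq:fphi}. Let $X(t)$ be the part that comes from starting times after $t$. The other part is $\mathcal F_t$-measurable, and $\E[X(t)\mid\mathcal F_t]=0$. By \eqref{eq:dyn} and integration by parts, $X(t)$ differs by an $\mathcal F_t$-measurable variable from
\[
W(t)=\int_0^\infty(\Pi\phi-\phi')(v)\cdot Q(t+v)\,dv+n\int_0^\infty(B^\dagger\phi)(v)\cdot(u+y)(t+v)\,dv.
\]
Thus $X(t)=W(t)-\E[W(t)\mid\mathcal F_t]$. By \eqref{eq:shift} and Lemma~\ref{lem:budget}, $\av{|X|}$ is at most $C$ times the right side of \eqref{eq:test}.

On the other hand, \eqref{eq:cov}, \eqref{eq:shift} and the Cauchy--Schwarz inequality give
\[
\av{|X|^2}=n\sum_a\bar x_a\int_0^\infty\E_a|f_\phi(v)|^2dv\ge cn\int_0^\infty|\Lambda^\top(B^\dagger\phi)(v)|^2dv\ge cn\|\phi\|_2^2.
\]
The last step holds because convolution with $B\Lambda$ has a bounded inverse on $L^2[0,\infty)$, by Lemma~\ref{lem:excite}, and $\Lambda^\top B^\dagger$ is its transpose. Lemma~\ref{lem:conc} gives $\av{|X|^4}\le Cn^2\|\phi\|_2^4$. By H\"older's inequality,
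\[
\av{|X|}\ge\av{|X|^2}^{3/2}\av{|X|^4}^{-1/2}\ge c\sqrt n\,\|\phi\|_2.
\]
This proves \eqref{eq:test}. For \eqref{eq:point}, take $\phi(t)=we^{-zt}$, where the unit vector $w$ attains $\sigma(z)$. Then $P^\dagger\phi(t)=e^{-zt}P(z)^\top w$.
\end{proof}

A single exponential sees $P$ at only one point. To reach the integral \eqref{eq:Psi}, we extract a causal linear filter from the policy by correlating it with the departure noise.

\begin{proposition}\label{prop:response}
If the program is nondegenerate, there is a $J\times J$ matrix $K$ with entries in $\HH$ such that
\[
\|K\|^2\le Cn,\qquad\Big\|\frac{I-PK}{s+1}\Big\|\le C(\Delta+1)\sqrt{\frac{\log n}n}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: Responses.} For $\phi\in L^2(\R;\R^J)$, let $Z_\phi(t)=\cN(f)$ with $f=\phi_{o(a)}(t-v)$. By \eqref{eq:cov}, $\E Z_\phi(t)^2\le Cn\|\phi\|_2^2$. Let $X$ be an adapted vector process, set to zero for $t<0$, with $\sup_t\E|X(t)|^2<\infty$. By the Riesz representation theorem, there is a matrix function $k_X\in L^2(\R)$ such that
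\begin{equation}\label{eq:response}
\frac1n\av{XZ_\phi}=\int k_X(t)\phi(t)\,dt\quad\text{for all }\phi,\qquad\|k_X\|_2^2\le\frac Cn\av{|X|^2}.
\end{equation}
We call $k_X$ the response of $X$. It is linear in $X$, and it vanishes if $X$ is deterministic. If $\phi$ is supported in $(-\infty,0)$, then $\E[Z_\phi(t)\mid\mathcal F_t]=0$. Hence $k_X$ is supported in $[0,\infty)$.

Let $\mu$ be a finite signed measure on $[0,\infty)$, and put $\phi^\mu(t)=\int\phi(t+v)\,\mu(dv)$. By \eqref{eq:shift}, $\av{(\mu*X)Z_\phi}=\av{XZ_{\phi^\mu}}$. Therefore $k_{\mu*X}=\mu*k_X$.

\emph{Step 2: A linear identity.} Let $\chi(t)=e^{-t}\ind{t\ge0}$ and $Q^0=Q-Q(0)$. By \eqref{eq:Q}, $dQ=-n(R*x)\,dt+d\xi$. Convolving with $\chi$ gives
\[
Q^0-\chi*Q^0=-\chi*R*(nx)+\chi*d\xi.
\]
Here $(\chi*d\xi)(t)=\cN(f)$ with $f=e_j\chi(t-v-S)-e_{o(a)}\chi(t-v)$. The mean $\E_af$ is column $a$ of $-(\chi*R)(t-v)$. By \eqref{eq:cov} and \eqref{eq:shift}, the response of $\chi*d\xi$ is $-(\chi*R)\Lambda$. Taking responses and then transforms, we obtain $s\hat k_Q=-\hat R\,(\hat k_{nx}+\Lambda)$. Multiplication by $I+\Pi/s$ yields
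\begin{equation}\label{eq:identity}
(sI+\Pi)\hat k_Q+\hat B\hat k_{ny}+P\hat k_{nu}=-\hat B\Lambda.
\end{equation}

\emph{Step 3: Bounds from first moments.} Let $\theta=n/\log n$ and $\mu(dv)=\theta e^{-\theta v}dv$ on $[0,\infty)$. If $\|\phi\|_2=1$, then $\|\phi^\mu\|_2\le1$ and $\|\phi^\mu\|_\infty\le\sqrt\theta$. So Lemma~\ref{lem:conc} applies to $Z_{\phi^\mu}(t)$ with $\beta=C\sqrt{n\log n}$. Let $X$ be a component of $Q$ or of $ny$. Then $|X|\le Cn$, and Lemma~\ref{lem:budget} gives
\[
|\av{XZ_{\phi^\mu}}|\le\beta\av{|X|}+Cn\beta n^{-20}\le C\beta(\Delta+1).
\]
Taking the supremum over $\phi$, we get
\begin{equation}\label{eq:small}
\|\hat\mu\hat k_Q\|+\|\hat\mu\hat k_{ny}\|\le C(\Delta+1)\sqrt{(\log n)/n}.
\end{equation}

\emph{Step 4: The filter.} Set $K=-\hat\mu\,\hat k_{nu}(\hat B\Lambda)^{-1}$. Since $|nu|\le Cn$, \eqref{eq:response} and Lemma~\ref{lem:excite} give $\|K\|^2\le Cn$. By \eqref{eq:identity},
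\[
I-PK=\frac s{s+\theta}\,I-\hat\mu\big((sI+\Pi)\hat k_Q+\hat B\hat k_{ny}\big)(\hat B\Lambda)^{-1}.
\]
Divide by $s+1$. The first term then has norm at most $C\theta^{-1/2}$, and \eqref{eq:small} bounds the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Propositions~\ref{prop:static} and~\ref{prop:upper}. It remains to prove the lower bounds.

(a) If $\dim U<J$, or if $\det P$ has a zero in $\C_+$, then $\sigma(z)=0$ for some fixed $z\in\C_+$. The claim follows from \eqref{eq:point}.

Otherwise (H2) gives $\det P=e^{-t_0s}f_0$ with $t_0>0$ and $f_0$ outer, so $D=t_0$. Let $\mathcal M$ be the closure of $P(\HH)^J$ in $(\HH)^J$. Since $P\adj P=(\det P)I$, (H4) shows that $\mathcal M$ contains $e^{-t_0s}(\HH)^J$.

We claim that $\mathcal M\ne(\HH)^J$. If equality held, we could make $\|I/(s+1)-PK_1\|$ arbitrarily small with $K_1$ having entries in $\HH$. After multiplying $K_1$ by $\theta/(s+\theta)$ with $\theta$ large, we may assume that $K=(s+1)K_1$ also has entries in $\HH$. Lemma~\ref{lem:converse} with $\ep=0$ would then give $t_0=0$, a contradiction.

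Hence some nonzero $\phi\in L^2[0,\infty)$ annihilates every function whose transform lies in $\mathcal M$. It satisfies $P^\dagger\phi=0$ and vanishes after time $t_0$. The averages $b^{-1}\int_0^b\phi(t+v)\,dv$ inherit both properties. They are absolutely continuous, and they are nonzero for small $b>0$. Applying \eqref{eq:test} to one of them gives $\Delta\ge c\sqrt n$.

(b) Take $K$ from Proposition~\ref{prop:response}, and define $\eta$ as in Lemma~\ref{lem:converse}. Let $\ep=\ep(C_2n)$. If $\eta\le\eta_0$, that lemma gives
\[
C_2n\ep^2=\Psi(\ep)\le C\eta^2+Cn\ep^2.
\]
Fixing $C_2$ large, we get $\eta\ge c\sqrt n\,\ep$. The same inequality holds if $\eta>\eta_0$, because $\ep\le C/\sqrt n$. Proposition~\ref{prop:response} now gives $\Delta+1\ge cn\ep/\sqrt{\log n}$.

(c) Let $b=(\Delta+1)/n$, which tends to zero. Call a request of type $i$ \emph{long} if each of its non-null actions would start a trip longer than $b$. Long requests form a Poisson process with rate at least $cn$.

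Let $Y(t)$ count the cars that are idle at time $t$ or whose current trip ends in $(t,t+b]$. This variable is $\mathcal F_t$-measurable, and $\av Y\le C(\Delta+nb)\le C(\Delta+1)$. Hence $\av{\ind{Y<k}}\ge\frac12$ for some integer $k\le C(\Delta+1)$.

Independently of $\mathcal F_t$, at least $k$ long requests arrive in $(t,t+b]$ with probability at least $e^{-C(\Delta+1)}$. Each one that is not declined occupies one of the $Y(t)$ cars for the rest of the interval. So if also $Y(t)<k$, one of them is declined. It follows that $bn\,\bar x_{\emptyset_i}\ge\frac12e^{-C(\Delta+1)}$. Lemma~\ref{lem:budget} gives $n\bar x_{\emptyset_i}\le C\Delta$. Thus $n\le C(\Delta+1)^2e^{C(\Delta+1)}$, and $\Delta\ge c\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
Part (c) is contained in Theorem~\ref{thm:main}. Let $m<\infty$. The function $1/\sigma$ is the operator norm of the rational matrix $P^{-1}$. So $\sigma(z)$ is comparable to $|z-i\omega_0|^k$ near a pole $i\omega_0$ of order $k$, and to $|z|^{-d}$ near infinity. The origin is not a pole.

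By a change of scale, a neighborhood of $i\omega_0$ contributes order $\ep^{1/k}$ to \eqref{eq:Psi}, and a neighborhood of infinity contributes order $\ep^{1/(d+1)}$. The rest of the axis contributes $O(\ep^2)$. Hence $\Psi(\ep)$ has order $\ep^{1/m}$, and $\ep(N)$ has order $N^{-m/(2m-1)}$. Theorem~\ref{thm:main} now gives (a) and the upper bound in (b).

For the lower bound in (b), apply \eqref{eq:point} as follows, with a small fixed $b>0$. If there is a pole $i\omega_0$ of order $m$, take $z=i\omega_0+bn^{-1/(2m-1)}$. If $m=d+1$, take $z=b^{-1}n^{1/(2m-1)}$. In both cases
\[
n\sigma(z)\le Cb^{m-1/2}\sqrt{n\re z},
\]
and $\sqrt{n\re z}/(1+|z|)$ has order $n^\alpha$. This gives $\Delta\ge cn^\alpha$. The last assertion of the theorem follows from Examples~\ref{ex:ring}--\ref{ex:toll}.
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lem:conc} and \ref{lem:excite}}\label{app:noise}

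\begin{proof}[Proof of Lemma \ref{lem:conc}]
It suffices to treat real $f$. Let $|\theta|b_\infty\le\delta/2$. The inequality $e^y-1-y\le y^2e^{|y|}$ and Assumption~\ref{as:travel} give
\[
n\int_0^\infty\sum_ax_a(v)\,\E_a\big[e^{\theta f}-1-\theta f\big]\,dv\le Cn\theta^2b_2^2.
\]
The exponential supermartingale of the marked point process then yields $\E e^{\theta\cN(f)}\le e^{Cn\theta^2b_2^2}$.

Take $\theta=\min\{b_2^{-1}\sqrt{(\log n)/n},\ \delta/(2b_\infty)\}$. Then $\Prob(|\cN(f)|>y)\le2n^Ce^{-\theta y}$ for all $y>0$, which gives the first two bounds. The choice $\theta=\min\{(b_2\sqrt n)^{-1},\ \delta/(2b_\infty)\}$ gives the third. The statement about $f_\phi$ follows from Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:excite}]
Since $\hat B$ is bounded, it suffices to treat $x=x^*$. Let $\mu_j=\sum_{a:\,o(a)=j}p_ax_a^*>0$. Then
\[
\hat R(s)\Lambda(x^*)=(I-\Gamma(s))\operatorname{diag}(\mu),\qquad\Gamma_{jk}(s)=\mu_k^{-1}\sum_{a:\,o(a)=k}x_a^*\hat g_{ja}(s).
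\]
The matrix $\Gamma(0)$ is irreducible and column stochastic, and $\Gamma(0)\mu=\mu$. Because travel times have densities, $\sum_j|\Gamma_{jk}(s)|<1$ when $\re s\ge0$ and $s\ne0$. Also $\Gamma(s)\to0$ as $|s|\to\infty$ in that half-plane. So $\hat B(s)\Lambda(x^*)$ is invertible at all these points, including infinity.

Suppose $\hat B(0)\Lambda(x^*)w=0$. Summing the components gives $\tau\cdot\Lambda(x^*)w=0$, and hence $(I-\Gamma(0))\operatorname{diag}(\mu)w=0$. By irreducibility, $w$ is a multiple of $\one$. Since $\tau\cdot\Lambda(x^*)\one=1$, we get $w=0$. The uniform bound follows from continuity and compactness.
\end{proof}

\section{Proofs of Lemmas \ref{lem:filter} and \ref{lem:converse}}\label{app:filter}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
By (H3), there is an outer $F$ with $|F(i\omega)|^2=(1+\ep^2\omega^2/\sigma(i\omega)^2)^{-1}$. On the imaginary axis,
\begin{equation}\label{eq:F}
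\frac{|1-F|^2}{\omega^2}+\frac{\ep^2|F|^2}{\sigma^2}=\frac{|1-F|^2+1-|F|^2}{\omega^2}=\frac{2\re(1-F)}{\omega^2}.
\end{equation}
For $b>0$, the Poisson formula gives
\[
\int\frac{\re(1-F(i\omega))}{b^2+\omega^2}\,d\omega=\frac\pi b(1-F(b))\le-\frac\pi b\log F(b)=\int\frac{-\log|F(i\omega)|}{b^2+\omega^2}\,d\omega\le\pi\Psi(\ep).
\]
Let $b\downarrow0$. By monotone convergence, the integral of \eqref{eq:F} is at most $2\pi\Psi(\ep)$. Since $|P^{-1}|^2\le J/\sigma^2$, this is the stated inequality for the boundary values.

Finally, $FP^{-1}=F\adj P/\det P$, and $(1-F)/s$ is the quotient of $(1-F)/(s+1)$ by $s/(s+1)$. Both denominators are outer, so (H4) gives membership in $\HH$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:converse}]
Let $A=I-PK$. By (H1), $\int A\,d\nu=A(1)$ and $|A(1)|^2\le\int|A|^2d\nu=2\eta^2$. For small $\eta_0$, it follows that
\begin{equation}\label{eq:atone}
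2\log|\det P(1)|+2\log|\det K(1)|=2\log|\det(I-A(1))|\ge-2\re\tr A(1)-C\eta^2.
\end{equation}
In particular, $\det P(1)$ and $\det K(1)$ are nonzero.

On the imaginary axis put $b=\ep^2(1+\omega^2)$ and $M=K^*(P^*P+bI)K$, where $*$ denotes the conjugate transpose. The singular value decomposition of $P$ gives
\[
\det M\ge|\det K|^2\,|\det P|^2\,(1+b/\sigma^2)\quad\text{a.e.}
\]
Since $M$ is positive semidefinite,
\[
\log\det M\le\tr M-J=-2\re\tr A+|A|^2+b|K|^2.
\]
Combine these inequalities and integrate against $\nu$. Apply (H1) to $\det K$, and use the definition of $D$ and \eqref{eq:atone}. The terms $\re\tr A(1)$ cancel, and we obtain
\[
\int\log(1+b/\sigma^2)\,d\nu+2D\le C\eta^2+2\ep^2\|K\|^2.
\]

It remains to show that $\Psi(\ep)$ is at most $C$ times the integral on the left. Near $\omega=0$ we have $c\le\sigma\le C$. There the integrand in \eqref{eq:Psi} is at most $C\ep^2\le C\log(1+b/\sigma^2)$, because $\ep\le1$. Away from $\omega=0$, use $\ep^2\omega^2\le b$ and $\omega^{-2}\le C/(1+\omega^2)$.
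\end{proof}

\section{Miscellaneous Proofs}\label{app:examples}

A change of basis of $U$ changes $\sigma$ by at most a constant factor. For a nondegenerate program, in any basis, $\det P(s)$ is a nonzero constant times $\frac{s+1}s\det(\hat R(s)|_U)$. If $g$ is a probability density with an exponential moment, then $(s+1)(1-\hat g(s))/s$ is bounded and bounded away from zero on $\C_+$.

\begin{proof}[Proof of Corollary \ref{cor:marginal}]
The $J$ vectors $e_a-e_{\emptyset_i}$ given by the hypothesis are linearly independent, so they form a basis of $U$. In this basis, column $j$ of $\hat R(s)|_U$ is $p_ae_j-(\hat g_{ka}(s))_{k\in[J]}$. For $\re s\ge0$ and $s\ne0$ we have $\sum_k|\hat g_{ka}(s)|<p_a$, and this sum tends to zero at infinity. So $P$ is invertible at these points and at infinity. It is also invertible at $0$. By compactness, $\inf_{\C_+}\sigma>0$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:ring}]
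Let $x_0$ be the flow on $1\to1$. Flow balance forces a common flow $z\le1/(2J)$ around the ring. The objective is $(x_0+Jz)+Jz\le\frac32$, with equality only at $z=1/(2J)$ and $x_0=\frac12$. Every type except $J\to1$ is partly declined, so $\dim U=J$.

Put $\hat g=(1+s/k)^{-k}$. The columns of $\hat R|_U$ are $(1-\hat g)e_1$ and $e_j-\hat ge_{j+1}$ for $j<J$. This matrix is upper bidiagonal, with ones above the diagonal and diagonal entries $b_1=1-\hat g$ and $b_2=\dots=b_J=-\hat g$. Since $\hat g$ is outer, so is $\det P$. The nonzero entries of the inverse are $\pm(b_i\cdots b_j)^{-1}$ for $i\le j$. Hence $\sigma(i\omega)$ has order $(1+|\omega|)^{-d}$, and $\Psi(\ep)$ has order $\ep^{1/(d+1)}$. Now apply \eqref{eq:exponent}. If $k=1$, then $P^{-1}$ has no pole on the imaginary axis and $m=d+1=J$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:pickup}]
Write $x_{jk}$ for the flow on $j\to k$, and $\hat g_{j\to k}$ for the transform of its travel time. Flow balance gives $x_{12}=x_{21}$. The objective therefore equals $\tau\cdot x+(x_{12}+x_{22})+x_{21}\le\frac{13}{10}$. Equality holds only at $x_{12}=x_{22}=x_{21}=\frac1{10}$ and $x_{11}=\frac25$.

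The space $U$ is spanned by admitting more trips $1\to1$ and by replacing $2\to2$ with $1\to2$. In this basis,
\[
\det(\hat R|_U)=-(1-\hat g_{1\to1})(1+\hat g_{1\to2}-\hat g_{2\to2}).
\]
For exponential times, the last factor has positive real part on the closed half-plane and tends to $1$ at infinity. So $\inf_{\C_+}\sigma>0$ and $m=1$. The type $2\to1$ is never declined under $x^*$, so the loss is $\Theta(\log n)$.

For Erlang times, the last factor converges locally uniformly to $1+e^{-3s}-e^{-2s}$ as $k\to\infty$. The polynomial $1+y^3-y^2$ has a root in $(-1,0)$, so the limit has a zero in $\C_+$. By Hurwitz's theorem, so does $\det P$ for all large $k$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:toll}]
Again $x_{12}=x_{21}$. The objective equals $\tau\cdot x+(x_{11}+x_{21})\le\frac75$, with equality only at $x_{11}=x_{21}=x_{12}=\frac15$. The space $U$ is spanned by admitting more empty moves and by replacing $2\to1$ with $1\to1$. In this basis,
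\[
\det(\hat R|_U)=-1+\hat g_{1\to2}\,(1-\hat g_{1\to1}+\hat g_{2\to1}).
\]
This equals $s+O(s^2)$ near $0$ and tends to $-1$ as $s\to+\infty$. It therefore has a positive real zero.
\end{proof}

\end{document}
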